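\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\coker}{coker}

\title{Two sharp thresholds for the cokernel corners process of sparse random matrices over finite local rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cokernels of the nested corners of one infinite random matrix over a finite commutative local ring. Lvov proved that, for non-degenerate i.i.d.\ entries, their time averages converge almost surely to the same measure as for uniform entries. We allow independent entries with different laws, and require the entries added at step $n$ to be non-degenerate only with a margin $\alpha_n$, where $(\alpha_n)$ is non-increasing. We give a necessary and sufficient condition on $(\alpha_n)$ for the ergodic theorem to hold for all such matrices. The threshold is $n\alpha_n=\log n-\log\log n$. When the entries vanish with probability exactly $1-\alpha_n$, the limit in the critical window is an explicit Poisson mixture. A second condition, $\sum(1-\alpha_n)^n<\infty$, is necessary and sufficient for the tail of the process to approach the Markov chain of the uniform model in total variation, for all such matrices. Between the two thresholds the ergodic theorem holds, although the Markov approximation can fail.
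\end{abstract}

\section{Introduction}

Let $\U$ be an infinite matrix of independent Haar random elements of $\Z_p$, and write $\U_{n,m}$ for its upper left $n\times m$ corner. Friedman and Washington \cite{FW} showed that $\coker(\U_{n,n})$ converges in law to the Cohen--Lenstra measure \cite{CL}, which gives a finite abelian $p$-group $A$ the mass $|\mathrm{Aut}(A)|^{-1}\prod_{i\ge1}(1-p^{-i})$.

Now replace $\Z_p$ by a finite commutative local ring $R$, with maximal ideal $\mm$ and residue field $k$. Put $q=|k|$ and $Q=|R|$. A bar denotes reduction modulo $\mm$, and subrings contain $1$. The limit law is the equilibrium of a Markov chain.

\begin{theorem*}[{\cite[Theorems 2--4]{Lchain}}]
Let $u'\in\Z$. Border an $n\times(n+u')$ matrix over $R$ with a uniformly random column and row. The law of the new cokernel depends only on the old cokernel and on $u'$. The resulting transition kernel $\Delta_{u'}$, on the set of cokernels of such matrices, is positive recurrent. It has a unique stationary measure $\mu_{u'}$, and the law of $\coker(\U_{n,n+u'})$ converges to $\mu_{u'}$.
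\end{theorem*}

The chain is irreducible and aperiodic. Indeed, every state leads to the cokernel of a matrix of maximal rank modulo $\mm$, and that state leads to all states, and to itself in one step. For $u'\geq0$, a formula for $\mu_{u'}$ follows from work of Sawin and Wood \cite{SW}.

\paragraph{Ergodic averages for i.i.d.\ entries.}
Fix $u\ge0$. For an infinite random matrix $\M=(\xi_{ij})$ over $R$ and a finite $R$-module $A$, set
\[
C_n=\coker(\M_{n,n+u}),\qquad F_N(A)=\frac1N\sum_{n=1}^N\one_{C_n\cong A}.
\]
The main theorem of \cite{Ldyn} states that, for i.i.d.\ entries with a non-degenerate law,
\begin{equation}\label{eq:erg}
\text{almost surely, } F_N(A)\longrightarrow\mu_u(A)\text{ for every }A.
\end{equation}
It is proved there by approximating the entire process $(C_n)$ by the Markov chain in total variation. We determine how degenerate the entries may become before \eqref{eq:erg} fails, and before that approximation fails. The two answers are different.

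\subsection{Random matrices with independent entries that become sparse}

The \emph{level} of the entry $\xi_{ij}$ is $\max(i,j-u)$. It is the first $n$ for which $\xi_{ij}$ belongs to $\M_{n,n+u}$. Throughout, $\alpha=(\alpha_n)_{n\ge1}$ is a non-increasing sequence in $(0,1/2]$.

\begin{definition}
The matrix $\M$ is \emph{$\alpha$-balanced} if its entries are independent and there is $\eta\in(0,1]$ such that every entry $\xi$, of level $\ell$, satisfies
\begin{equation}\label{eq:bal}
\PP(\xi\in x+\mm)\le1-\alpha_\ell,\qquad \PP(\xi\in x+\omega S)\le1-\eta\alpha_\ell
\end{equation}
for all $x\in R$, all units $\omega$ and all proper subrings $S$. It is \emph{$\alpha$-diluted} if, in addition, $\PP(\xi=0)=1-\alpha_\ell$ for every entry.
\end{definition}

Diluted matrices exist for every $\alpha$: let each entry be a uniformly random unit with probability $\alpha_\ell$, and $0$ otherwise. No set $\omega S$ contains all the units, so $\eta=1/Q$ works. Matrices with non-degenerate i.i.d.\ entries are $\alpha$-balanced for a constant sequence $\alpha$.

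\begin{remark}
The hypothesis in \cite{Ldyn} mentions only translates of ideals and of subrings. It must be read as including the unit $\omega$, in accordance with the normalization in \cite[\S3.1.1]{Luniv}. For example, if $\omega\in\mathbb F_4\setminus\mathbb F_2$, then entries uniform on $\{0,\omega\}$ produce the rank statistics of $\mathbb F_2$ rather than those of $\mathbb F_4$.
\end{remark}

\paragraph{The main result: the exact range of the ergodic theorem.}
Define
\[
p_{i,n}=(1-\alpha_i)^i\prod_{\ell=i+1}^n(1-\alpha_\ell),\qquad
\lambda_n=\sum_{i=1}^np_{i,n},
\]
and put $c_n=n\alpha_n-\log n+\log\log n$. For a diluted matrix with $u=0$, the number $\lambda_n$ is the expected number of zero rows of the $n$-th corner.

\begin{theorem}\label{thm:erg}
Consider the condition
\begin{equation}\label{eq:cond}
\frac1N\sum_{n=1}^N\min(\lambda_n,1)\longrightarrow0,
\end{equation}
which holds in particular if $c_n\to+\infty$.
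\begin{enumerate}
\item[(a)] If \eqref{eq:cond} holds, then every $\alpha$-balanced matrix satisfies \eqref{eq:erg}.
\item[(b)] If \eqref{eq:cond} fails, then no $\alpha$-diluted matrix satisfies \eqref{eq:erg}.
\end{enumerate}
\end{theorem}

At the threshold the averages of a diluted matrix still converge, to a different measure.

\begin{theorem}\label{thm:window}
Let $\M$ be $\alpha$-diluted. If $c_n\to c\in\mathbb R$, then almost surely, for every $A$,
\[
F_N(A)\longrightarrow\sum_{a,b\ge0}e^{-2\lambda}\frac{\lambda^{a+b}}{a!\,b!}\;
\mu_{u+a-b}\{Y:R^a\oplus Y\cong A\},\qquad\lambda=e^{-c}.
\]
If $c_n\to-\infty$, then almost surely $F_N(A)\to0$ for every $A$.
\end{theorem}

The Markov approximation has its own threshold.

\begin{theorem}\label{thm:tv}
\begin{enumerate}
\item[(a)] Suppose that $\sum(1-\alpha_n)^n<\infty$ and that $\M$ is $\alpha$-balanced. As $n_0\to\infty$, the total variation distance between $(C_n)_{n\ge n_0}$ and the stationary chain with kernel $\Delta_u$ tends to $0$. If $\mu_u(A)>0$, there is $\sigma_A>0$, depending only on $R,u,A$, such that $\sqrt N(F_N(A)-\mu_u(A))$ converges in law to $\mathcal N(0,\sigma_A^2)$ and
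\[
\limsup_{N\to\infty}\sqrt{\frac{N}{2\log\log N}}\;|F_N(A)-\mu_u(A)|=\sigma_A\quad\text{a.s.}
\]
\item[(b)] Suppose that $\sum(1-\alpha_n)^n=\infty$ and that $\M$ is $\alpha$-diluted. Then
\[
\limsup_{N\to\infty}\,(\log N)\,|F_N(0)-\mu_u(0)|\ge\mu_u(0)/2>0\quad\text{a.s.}
\]
In particular, the convergence in total variation in (a) fails.
\end{enumerate}
\end{theorem}

For example, take a diluted matrix with $n\alpha_n=\log n+s\log\log n$ for large $n$. The ergodic theorem holds exactly when $s>-1$, and the Markov approximation holds exactly when $s>1$.

\subsection{Earlier work}

Universality of the law of a single cokernel goes back to Maples \cite{Map} and Wood \cite{Wood}. It was extended to sparse matrices by Nguyen and Wood \cite{NW}, and to i.i.d.\ matrices over finite local rings by Lvov \cite{Luniv}. Lee \cite{Lee}, over $\mathbb F_p$, and Jung, Lee and Yu \cite{JLY}, over $\Z_p$, proved it for $n\times n$ matrices whose entries all have margin $s\log n/n$ with $s>1$. It fails for $s=1$. These results concern one matrix at a time, and give no almost sure statement along nested corners. Our first threshold lies below $\log n/n$ because the older entries of a corner have a larger margin than the newer ones. The role of Poisson numbers of zero rows and columns in the rank of one sparse matrix over a finite field was found by Balakin \cite{Bal} and Kovalenko \cite{Kov}.

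Comparing one step of the corner process with a uniform step is the idea of \cite{Luniv,Ldyn}; Shen \cite{Shen} uses it for symmetric and alternating matrices. For i.i.d.\ entries, \cite{Ldyn} gives an exponential rate in total variation, whereas we claim no rate. We also borrow the separate treatment of sparse kernel vectors \cite{Map,NW}, the reduction to extremal entry laws \cite{JLY}, and a variant of Wood's codes \cite{Wood}.

In our setting the errors of the comparison need not be summable. We show instead that the comparison works at all times outside a set of density zero. Section~\ref{sec:short} controls short linear relations over a whole dyadic block of times. Section~\ref{sec:step} proves the one-step comparison, with an error of the order $e^{-n\alpha_n}$ needed for Theorem~\ref{thm:tv}. Section~\ref{sec:avg} deduces the theorems.

\section{Short linear relations come from frozen columns}\label{sec:short}

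\begin{lemma}\label{lem:alpha}
If $c_n\to c\in(-\infty,+\infty]$, then $\lambda_n\to e^{-c}$. If the inequality
\begin{equation}\label{eq:H}
\liminf_{n\to\infty} n\alpha_n/\log n\ge1
\end{equation}
fails, then $\lambda_n\to\infty$ along a set of positive upper density.
\end{lemma}

\begin{proof}
The number $\lambda_n$ is a combination of the numbers $(1-\alpha_i)^i/\alpha_i$, $i\le n$, with weights $\alpha_i\prod_{\ell=i+1}^n(1-\alpha_\ell)$. If $c_n\to c$, these numbers tend to $e^{-c}$. Each weight tends to $0$, and the weights add up to $1-\prod_{\ell\le n}(1-\alpha_\ell)\to1$. This proves the first claim.

If \eqref{eq:H} fails, there is $\eps\in(0,1/2)$ with $n\alpha_n\le(1-2\eps)\log n$ for infinitely many $n$. For such $n$, let $(1+\eps/2)n\le n'\le(1+\eps)n$. Then $p_{i,n'}\ge(1-\alpha_n)^{n'}\ge n^{-1+\eps-o(1)}$ for $n\le i\le n'$, so $\lambda_{n'}\ge n^{\eps-o(1)}$.
\end{proof}

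Thus \eqref{eq:H} follows from \eqref{eq:cond}. It also follows from $\sum(1-\alpha_n)^n<\infty$, since this sum bounds $\lambda_n$. \emph{In Sections \ref{sec:short} and \ref{sec:step}, we assume that $\M$ is $\alpha$-balanced and that \eqref{eq:H} holds.} Implied constants may depend on $R,u,\alpha,\eta$.

We pass from one corner to the next by adding first a column and then a row. To treat both operations at once, let
\[
X_n\ \text{ denote either }\ \M_{n,n+u}^{T}\ \text{ or }\ \M_{n,n+u+1}.
\]
In both cases the operation appends to $X_n$ an independent row $y_n$, whose entries have level $n+1$. Both dimensions of $X_n$ lie between $n$ and $n+u+1$. A \emph{line} is a row or column of $\M$, and it is \emph{born} at the level of its first entry. The columns of $X_n$ are initial segments of lines.

Let $N$ be a large power of $2$, let $n$ lie in the block $B_N=(N,2N]$, and put $\beta_\ell=\min(\alpha_\ell,3\log N/N)$. By \eqref{eq:H},
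\begin{equation}\label{eq:beta}
\beta_\ell\ge0.99\,\frac{\log N}{n}\quad(\ell\le n+1),\qquad
\beta_\ell\ge1.98\,\frac{\log N}{n}\quad(\ell\le n/2).
\end{equation}

For $\beta<1/2$, the laws on $k$ with all atoms at most $1-\beta$ form a polytope. Its vertices are the two-point laws with masses $1-\beta$ and $\beta$. We may therefore generate an entry $\bar\xi$ of level $\ell$ as follows. First choose a random pair $D\ne D'$ in $k$. Independently, declare the entry \emph{active} with probability $\beta_\ell$. Set $\bar\xi=D'$ if it is active and $\bar\xi=D$ otherwise. We do this independently for all entries, with a separate representation for each block. The estimates of this section hold conditionally on the pairs $(D,D')$.

\begin{definition}
A column of $X_n$ is \emph{frozen} if it has no active entry. A column born at level $i$ is \emph{heavy} if $i\le N/2$ or $\alpha_i>3\log N/N$, and \emph{light} otherwise.
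\end{definition}

Let $\phi_j(n)$ be the probability that column $j$ of $X_n$ is frozen. If this column is born at level $i$, its $t$-th entry has level between $i$ and $\max(t,i)$. By \eqref{eq:beta},
\begin{equation}\label{eq:phi}
\phi_j(n)\le\prod_{t=1}^n(1-\beta_{\max(t,i)})\le
\begin{cases}N^{-0.99}&\text{always,}\\ N^{-1.4}&\text{if the column is heavy.}\end{cases}
\end{equation}
Light columns are born at distinct levels, and for a light column with $i\le n$ the product equals $p_{i,n}$. Hence
\begin{equation}\label{eq:sumphi}
\sum_j\phi_j(n)\le\lambda_n+O(N^{-0.4}).
\end{equation}
A column that is not frozen never becomes frozen later in the block. So, with probability $1-O(N^{-0.4})$, no heavy column is frozen at any time in $B_N$.

Fix $\delta>0$ so small that, for large $N$, at most $e^{N/80}$ vectors of $k^{3N}$ have at most $2\delta N$ non-zero coordinates. At time $n$, a vector over $k$ is \emph{short} if it is non-zero and has at most $\delta n$ non-zero coordinates.

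\begin{lemma}\label{lem:short}
\begin{enumerate}
\item[(a)] For $n\in B_N$, the expected number of short $v\in\ker\bar X_n$ with more than $N^{1/4}$ non-zero coordinates is at most $\exp(-N^{1/4})$.
\item[(b)] Fix $L>0$. With probability $1-O_L(N^{-0.4})$, the following holds for all $n\in B_N$ with $\lambda_n\le L$: every short $v\in\ker\bar X_n$ is supported on frozen columns.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\beta_{tj}$ for the probability that the $(t,j)$ entry of $X_n$ is active. Let $J$ be a subset of the support of $v$ such that $\sigma_t=\sum_{j\in J}\beta_{tj}\le1/10$. The sum $\sum_{j\in J}(\bar X_n)_{tj}v_j$ equals $\sum_{j\in J}D_{tj}v_j$ if none of its entries is active, and differs from this value if exactly one is. It therefore takes this value with probability at most $\prod_J(1-\beta_{tj})+\sigma_t^2/2$, and any other value with probability at most $\sigma_t$. Conditioning on the entries outside $J$ gives
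\begin{equation}\label{eq:atom}
\PP\big((\bar X_nv)_t=0\big)\le(1+\sigma_t^2)\prod_{j\in J}(1-\beta_{tj})\le e^{-0.9\sigma_t}.
\end{equation}

(a) Put $s_0=\lfloor N/(30\log N)\rfloor$. If $v$ has $s$ non-zero coordinates, take $|J|=\min(s,s_0)$. By \eqref{eq:beta} and \eqref{eq:atom}, $\PP(\bar X_nv=0)\le N^{-0.89\min(s,s_0)}$. For $N^{1/4}<s\le s_0$ there are at most $(3eqN^{3/4})^s$ such vectors. The short vectors with $s>s_0$ contribute at most $e^{N/80}e^{-N/40}$ in total. Summing proves (a).

(b) By (a), we need only consider $v$ whose support $J$ has at most $N^{1/4}$ elements. Then every $\sigma_t$ is at most $\sigma=3N^{-3/4}\log N$. Call $n\in B_N$ admissible if $\lambda_n\le L$. Let $j=\max J$, and let $n_j$ be the first admissible time at which column $j$ exists.

Suppose that, at some admissible time $n$, we have $\bar X_nv=0$ while some column in $J$ is not frozen. Let $t_0$ be the first row index of $X_{2N}$ with $(Dv)_{t_0}\ne0$, if there is one. If $t_0$ is a row of $X_n$, that row must have an active entry in $J$. Otherwise $Dv$ vanishes on all rows of $X_n$, and a row of $X_n$ with an active entry in $J$ must have at least two.

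So one of the following events occurs: row $t_0$ has an active entry in $J$, or some row $t\le3N$ has two. Each event involves a single row, and their probabilities add up to at most $\sigma+3N\sigma^2=O(N^{-1/2}\log^2N)$. Given one such event, the remaining rows of $\bar X_{n_j}$ must annihilate $v$. By \eqref{eq:atom}, this has probability at most
\[
\frac{(1+\sigma^2)^{3N}}{1-\sigma}\prod_{j'\in J}\phi_{j'}(n_j)\le2\prod_{j'\in J}\phi_{j'}(n_j).
\]
By \eqref{eq:phi} and \eqref{eq:sumphi}, the sum of the last product over all $v$ with $\max J=j$ is at most $qN^{-0.99}e^{q(L+1)}$. Summing over $j\le3N$, the total probability is $O_L(N^{-0.49}\log^2N)$.
\end{proof}

\begin{lemma}\label{lem:rare}
Consider the set of $n$ for which $\ker\bar X_n$ contains a short vector. If \eqref{eq:cond} holds, this set almost surely has density zero. If $\sum(1-\alpha_n)^n<\infty$, it is almost surely finite.
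\end{lemma}

\begin{proof}
Assume \eqref{eq:cond} and fix $\eps\in(0,1)$. Call $n$ admissible if $\lambda_n\le\eps$. The other times have density zero. Let $\tau_j$ be the number of admissible $n\in B_N$ at which column $j$ of $X_n$ exists and is frozen. The $\tau_j$ are independent, and $\sum_j\EE\tau_j\le2\eps N$ by \eqref{eq:sumphi}.

Put $x=0.2\log N/N$. At each step a column gains an entry, which is active with probability at least $2x$. Hence $\PP(\tau_j\ge s+t)\le e^{-2xt}\,\PP(\tau_j\ge s)$ for $s\ge1$ and $t\geq 0$. In particular, $e^{xs}\PP(\tau_j\ge s)\le e^x\PP(\tau_j\ge\lceil s/2\rceil)$, so
\[
\EE e^{x\tau_j}\le1+x\sum_{s\ge1}e^{xs}\PP(\tau_j\ge s)\le1+4x\,\EE\tau_j.
\]
Markov's inequality gives $\PP(\sum_j\tau_j>9\eps N)\le e^{-x\eps N}=N^{-\eps/5}$. This bound and the one in Lemma~\ref{lem:short}(b) are summable over powers of $2$. So, almost surely, every large block has at most $9\eps N$ admissible times with a short kernel vector. Letting $\eps\to0$ proves the first claim.

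For the second claim, $\lambda_n$ is bounded. A light column born at level $i$ is frozen at some time with probability at most $(1-\alpha_i)^{i-1}$. By Lemma~\ref{lem:short}(b), the probability that a short kernel vector occurs during $B_N$ is at most
\[
O(N^{-0.4})+2\sum_{N/2<i\le2N+1}(1-\alpha_i)^i.
\]
This is again summable over powers of $2$.
\end{proof}

\section{At regular times the corner process follows the chain}\label{sec:step}

Let $n\in B_N$, and let $X_n$ have $m'$ rows and $m$ columns. Put
\[
\beta=\beta_{n+1},\qquad\eps_n=e^{1-n\beta}.
\]
All entries of $X_n$ and $y_n$ satisfy \eqref{eq:bal} with $\beta$ in place of $\alpha_\ell$. We have $\beta\asymp\log n/n$ and $\eps_n\to0$. Moreover,
\begin{equation}\label{eq:epsn}
\eps_n=O\big(n^{-3}+(1-\alpha_{n+1})^{n+1}\big).
\end{equation}

Let $G=\mathrm{Hom}(R,\mathbb Q/\Z)$, an $R$-module under $(t\chi)(x)=\chi(tx)$. For $T\subset R$, let $T^\perp$ be the group of characters that vanish on $T$. If $T$ is an ideal, then $T^\perp$ is a submodule of order $Q/|T|$. In particular $\mm^\perp\cong k$. For a random $\xi\in R$, put $\hat\xi(\chi)=\EE e^{2\pi i\chi(\xi)}$. For $w\in G^m$, put $\hat y_n(w)=\prod_j\hat y_{n,j}(w_j)$.

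\begin{lemma}\label{lem:entry}
There is $\kappa=\kappa(R,\eta)>0$ such that each entry $\xi$ of $X_n$ has a set $V\subset R$ with the following properties.
\begin{enumerate}
\item[(a)] $|\hat\xi(\chi)|\le e^{-\kappa\beta}$ for $\chi\notin V^\perp$.
\item[(b)] Let $T\subset R$ be non-empty, and let $TV$ be the set of products. If $T$ is an ideal, then $(TV)^\perp=T^\perp$. Otherwise $|(TV)^\perp|\le Q/(|T|+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_0$ be a most likely value of $\xi$, and put $V=\{x-x_0:\PP(\xi=x)\ge\eta\beta/Q\}$. If $\chi\notin V^\perp$, then $1-|\hat\xi(\chi)|^2\ge2\eta\beta Q^{-2}(1-\cos(2\pi/Q))$. This gives (a).

Since $\PP(\xi\notin x_0+V)<\eta\beta$, condition \eqref{eq:bal} shows that $V$ contains a unit $\omega$ and that $\omega^{-1}V$ generates $R$ as a ring. The statement for ideals follows. In general, the additive group generated by $TV$ contains $\omega T$. If it has only $|T|$ elements, it equals $\omega T$. Then $T$ is an additive group stable under $\omega^{-1}V$, and hence an ideal.
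\end{proof}

\begin{definition}
A vector $w\in G^m$ is \emph{diffuse} if, for every submodule $H\subset G$, the number of $j$ with $w_j\notin H$ is either $0$ or greater than $\delta n$.
\end{definition}

\begin{lemma}\label{lem:fourier}
Let $\rho$ be the rank of $\bar X_n$. For large $n$, the following holds with probability at least $1-e^{-\sqrt n}$. Every non-zero diffuse $w$ such that $X_nw$ has at most $m'-\rho$ non-zero coordinates satisfies $|\hat y_n(w)|\le\eps_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: sorting vectors into types.} Let $V_{ij}$ be the set attached by Lemma~\ref{lem:entry} to the $(i,j)$ entry of $X_n$. Fix $\theta>0$ so small that $Q\theta\le\delta$ and, for large $n$,
\begin{equation}\label{eq:theta}
\binom{m}{\lfloor Q\theta n\rfloor}Q^{Q\theta n}(1-1/Q)^m\le e^{-\theta n}.
\end{equation}
Fix $\gamma\in(0,1/10)$ with $3\gamma\le\kappa\theta/2$. Define
\[
T_i(w)=\{t\in R: tw_j\notin V_{ij}^\perp\text{ for at most $\theta n$ indices }j\}.
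\]
This set contains $0$. Fourier inversion on $G$ and Lemma~\ref{lem:entry}(a) give
\[
\PP\big((X_nw)_i=0\big)\le\frac1Q\sum_{t\in R}\prod_j\big|\widehat{(X_n)_{ij}}(tw_j)\big|
\le\frac{|T_i(w)|}{Q}+n^{-3\gamma}.
\]
Choose $i$ for which $T=T_i(w)$ is largest, and call $(i,T)$ the \emph{type} of $w$. There are $O(n)$ types. Since the rows are independent, a vector of type $(i,T)$ satisfies, for every integer $0\le s\le m'$,
\begin{equation}\label{eq:type}
\PP(X_nw\text{ has at most $s$ non-zero coordinates})\le\Big(\frac{|T|}Q\Big)^m e^{O(n^{1-3\gamma}+s\log n)}.
\end{equation}

A vector of type $(i,T)$ has $w_j\in(TV_{ij})^\perp$ for all but at most $Q\theta n$ indices $j$. If $T$ is not an ideal, Lemma~\ref{lem:entry}(b) and \eqref{eq:theta} show that there are at most $(Q/|T|)^me^{-\theta n}$ vectors of this type. If $T$ is an ideal, every diffuse vector of this type lies in $(T^\perp)^m$, which has $(Q/|T|)^m$ elements.

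\emph{Step 2: the rank.} Taking $s=0$ in \eqref{eq:type}, the expected number of diffuse $w$ with $X_nw=0$ is at most $\exp(O(n^{1-3\gamma}))$. Identify $k^m$ with $(\mm^\perp)^m$. Since $\mm^\perp$ is simple, a vector in $k^m$ that is not short is diffuse. At most $\exp(n^{1/3})$ vectors in $k^m$ have at most $N^{1/4}$ non-zero coordinates, and Lemma~\ref{lem:short}(a) covers the other short vectors. Hence $\EE q^{m-\rho}\le\exp(O(n^{1-3\gamma}))$. By Markov's inequality,
\[
m'-\rho\le s:=\lceil n^{1-\gamma}\rceil
\]
except with probability $\exp(-\Omega(n^{1-\gamma}))$.

\emph{Step 3: large Fourier coefficients.} Let $T$ be a proper ideal, and let $w$ be uniform in $(T^\perp)^m$. The variables $U_j=\frac12(1-|\hat y_{n,j}(w_j)|^2)$ are independent and non-negative, and $|\hat y_n(w)|\le\exp(-\sum_jU_j)$. If $y'$ is an independent copy of $y_{n,j}$, then
\[
\EE_w|\hat y_{n,j}(w_j)|^2=\PP(y_{n,j}-y'\in T)\le\PP(\bar y_{n,j}=\bar y')\le(1-\beta)^2+\beta^2.
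\]
The last inequality holds by convexity, since $\bar y_{n,j}$ is a mixture of two-point laws. Thus $\EE U_j\ge\beta(1-\beta)$. Also $U_j\le Q\,\EE U_j$, because $w_j$ is uniform on at most $Q$ points.

The variables $U_j'=\beta(1-\beta)U_j/\EE U_j$ therefore satisfy $U_j'\le U_j$ and $0\le U_j'\le Q\beta$. Their sum has mean at least $n\beta-1/2$. Hoeffding's inequality \cite{Hoe} shows that the proportion of $w\in(T^\perp)^m$ with $|\hat y_n(w)|>\eps_n$ is at most
\[
\exp\big(-1/(2mQ^2\beta^2)\big)=\exp\big(-\Omega(n/\log^2n)\big).
\]

Finally, sum \eqref{eq:type}, with $s$ as in Step 2, over all non-zero diffuse $w$ with $|\hat y_n(w)|>\eps_n$. No such vector has $T=R$. The sum is at most $\exp(O(n^{1-\gamma}\log n)-\Omega(n/\log^2n))$. Together with Step 2, this proves the lemma.
\end{proof}

Let $Z_n$ be the set of zero rows and zero columns of $\M_{n,n+u}$, and let $a_n$ and $b_n$ be their respective numbers. Let $Y_n$ be the cokernel of the matrix left after deleting them. Then $C_n\cong R^{a_n}\oplus Y_n$. Put
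\[
W_n=(a_n,b_n,Y_n),\qquad r_n=\dim_k(C_n\otimes k),\qquad\F_n=\sigma(\M_{n,n+u}).
\]
Note that $|r_{n+1}-r_n|\le1$. Let $\Delta$ be the kernel on triples $(a,b,Y)$ that fixes $a,b$ and moves $Y$ by $\Delta_{u+a-b}$. Let $d_n$ be the total variation distance between $\Delta(W_n,\cdot)$ and the conditional law of $W_{n+1}$ given $\F_n$.

\begin{definition}
The time $n$ is \emph{regular} if $Z_{n+1}=Z_n$ and, for both choices of $X_n$,
\begin{enumerate}
\item[(i)] every short vector in $\ker\bar X_n$ is supported on lines in $Z_n$, and
\item[(ii)] the conclusion of Lemma~\ref{lem:fourier} holds.
\end{enumerate}
This event lies in $\F_{n+1}$. Put $h_n=\PP(n\text{ is not regular}\mid\F_n)$.
\end{definition}

By the Borel--Cantelli lemma, (ii) almost surely holds for all large $n$.

\begin{prop}\label{prop:step}
For large $n$,
\begin{align}
d_n&\le2Q^{r_n+u+1}\eps_n+3h_n,\label{eq:step}\\
\PP(r_{n+1}\ne r_n-1\mid\F_n)&\le q^{a_n-r_n}+q^{b_n-r_n}+2\eps_n+2h_n.\label{eq:drift}
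\end{align}
\end{prop}

\begin{proof}
Delete the lines in $Z_n$ from $X_n$ and $y_n$, obtaining $X$ and $y$. Choose, as a function of $X$, an invertible square submatrix $X_{11}$ of maximal size. After permuting rows and columns, write
\[
X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix},\qquad y=(y^{(1)},y^{(2)}),\qquad
\zeta=y^{(2)}-y^{(1)}X_{11}^{-1}X_{12}\in R^f,
\]
where $f=\dim\ker\bar X$. Invertible row and column operations give
\[
\begin{bmatrix}X\\y\end{bmatrix}\sim
\begin{bmatrix}I&0\\0&X_{22}-X_{21}X_{11}^{-1}X_{12}\\0&\zeta\end{bmatrix}.
\]
So, given $X$, the vector $\zeta$ determines the enlarged matrix up to equivalence. The rank modulo $\mm$ increases exactly when $\bar\zeta\ne0$. If $y$ is replaced by a uniform row, then $\zeta$ becomes uniform.

Call $X_n$ \emph{mixing} if all non-trivial Fourier coefficients of the law of $\zeta$, given $X_n$, have modulus at most $\eps_n$. In that case the law of $\zeta$ is within $Q^f\eps_n$ of uniform in total variation, and $\PP(\bar\zeta=0\mid X_n)\le q^{-f}+\eps_n$.

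We claim that both choices of $X_n$ are mixing if $n$ is regular. The Fourier coefficient at a non-zero $\psi\in G^f$ is $\hat y_n(w)$, where $w=(-X_{11}^{-1}X_{12}\psi,\psi)$ is extended by zero on the deleted columns. Since $Z_{n+1}=Z_n$, the deleted lines vanish in $X_n$, so $X_{11}$ has size $\rho$. The $\rho$ rows of $[X_{11}\ X_{12}]$ annihilate $w$, so $X_nw$ has at most $m'-\rho$ non-zero coordinates.

Modulo $\mm$, the matrix $[X_{11}\ X_{12}]$ has the same kernel as $X$. By (i), any $s\le\delta n$ of its columns are independent modulo $\mm$, and so contain an invertible $s\times s$ submatrix. These columns therefore satisfy no non-trivial relation with coefficients in any $R$-module. Applying this to the modules $G/H$ shows that $w$ is diffuse. Now (ii) proves the claim.

For the added column, $f=r_n-a_n$. For the added row, $f$ is $r_n+u-b_n$ or $r_n+u-b_n+1$. Given $\F_n$, each of the two matrices fails to be mixing with probability at most $h_n$. If the rank increases at both additions, then $r_{n+1}=r_n-1$. This gives \eqref{eq:drift}.

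For \eqref{eq:step}, replace first the added row and then the added column by uniform ones. Each replacement changes the conditional law of the final cokernel by at most $Q^{r_n+u+1}\eps_n+h_n$. For the second replacement we use that, once the added row is uniform, this law depends only on the equivalence class of the matrix to which the row is added. The resulting law is $\Delta_{u+a_n-b_n}(Y_n,\cdot)$. The event $Z_{n+1}\ne Z_n$ costs a further $h_n$.
\end{proof}

\section{Times of density zero do not affect the averages}\label{sec:avg}

\begin{prop}\label{prop:avg}
Let $\M$ be $\alpha$-balanced and assume \eqref{eq:H}. Suppose that, almost surely, the irregular times have density zero and the empirical law of $(a_n,b_n)_{n\le N}$ converges to a probability measure $\nu$. Then almost surely, for every $A$,
\[
F_N(A)\longrightarrow\sum_{a,b}\nu(a,b)\,\mu_{u+a-b}\{Y:R^a\oplus Y\cong A\}.
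\]
\end{prop}

\begin{proof}
For events $E_n\in\F_{n+1}$, the strong law for bounded martingale differences gives
\begin{equation}\label{eq:slln}
\frac1N\sum_{n\le N}\big(\one_{E_n}-\PP(E_n\mid\F_n)\big)\longrightarrow0\quad\text{a.s.}
\end{equation}
In particular, the averages of $h_n$ tend to $0$.

We first prove tightness. Fix an integer $K$, and let $E_n=\{r_n\ge K,\ r_{n+1}\ne r_n-1\}$. Since $|r_{n+1}-r_n|\le1$,
\[
(r_{n+1}-K)_+-(r_n-K)_+\le-\one_{r_n>K}+2\cdot\one_{E_n}.
\]
Sum over $n$, and apply \eqref{eq:slln} and \eqref{eq:drift}. We obtain
\[
\limsup_{N\to\infty}\frac1N\#\{n\le N:r_n>K\}\le4q^{-K/2}+2\,\nu\{a+b>K/2\}\quad\text{a.s.}
\]
Only finitely many values of $W_n$ are compatible with $r_n\le K$. The empirical laws of $(W_n)_{n\le N}$ are therefore almost surely tight. By \eqref{eq:step} and $d_n\le1$, it also follows that the averages of $d_n$ tend to $0$.

Apply \eqref{eq:slln} to the events $\{W_{n+1}=W\}$, for each of the countably many triples $W$. This shows that every limit point of the empirical laws is invariant under $\Delta$. Its $(a,b)$-marginal is $\nu$, and $\Delta_{u+a-b}$ has a unique stationary measure. Hence the limit point is $\nu(a,b)\mu_{u+a-b}(Y)$.
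\end{proof}

\subsection{Proofs of the three theorems}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
By Lemma~\ref{lem:alpha}, $c_n\to+\infty$ implies \eqref{eq:cond}.

(a) For large $n$, a line in $Z_n$ gives a short kernel vector for one choice of $X_n$. By Lemma~\ref{lem:rare}, almost surely all times $n$ outside a set of density zero are therefore regular and have $Z_n=\emptyset$. Apply Proposition~\ref{prop:avg} with $\nu$ concentrated at $(0,0)$.

(b) The field $k$ has at most $4q^{K(n-K)}$ subspaces of dimension $K$ in $k^n$. Each annihilates $\bar\U_{n,n+u}$ with probability at most $q^{-Kn}$. So $\mu_u$ gives mass at most $4q^{-K^2}$ to the modules needing at least $K$ generators. Since $r_n\ge a_n$, statement \eqref{eq:erg} and bounded convergence would imply
\begin{equation}\label{eq:tail}
\limsup_{N\to\infty}\frac1N\sum_{n\le N}\PP(a_n\ge K)\le4q^{-K^2}\quad\text{for all }K.
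\end{equation}
In a diluted matrix, $a_n$ is a sum of independent indicators with means $(1-\alpha_i)^up_{i,n}$. Thus $\EE a_n\ge2^{-u}\lambda_n$.

If \eqref{eq:H} fails, Lemma~\ref{lem:alpha} bounds the left side of \eqref{eq:tail} below by a positive constant independent of $K$, a contradiction. If \eqref{eq:H} holds, then $\max_ip_{i,n}\le(1-\alpha_n)^n\to0$. Since \eqref{eq:cond} fails, there is $\eps>0$ such that $\EE a_n\ge\eps$ on a set of upper density at least $\eps$. By Poisson approximation, the left side of \eqref{eq:tail} is at least $\eps\cdot e^{-\eps}\eps^K/K!$. This is a contradiction for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Suppose that $c_n\to c\in\mathbb R$. Then \eqref{eq:H} holds, $\lambda_n\to\lambda$, and $(1-\alpha_i)^i=O(\log i/i)$. We check the two hypotheses of Proposition~\ref{prop:avg}.

\emph{Irregular times.} Each line enters $Z_n$ at most once and leaves it at most once. A line born at level $i$ enters with probability at most $(1-\alpha_i)^i$. So the expected number of $n\le N$ with $Z_{n+1}\ne Z_n$ is $O(\log^2N)$. The same bound holds for the number of $n\le N$ at which the last column of $\M_{n,n+u+1}$ vanishes. By Markov's inequality and Borel--Cantelli along powers of $2$, both sets of times almost surely have density zero.

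By Lemma~\ref{lem:short}(b) and \eqref{eq:phi}, almost surely, for all large $n$, every short kernel vector of $\bar X_n$ is supported on light frozen columns. An entry of a light column has $\beta_\ell=\alpha_\ell<1/2$ and $\PP(\bar\xi=0)=\PP(\xi=0)=1-\beta_\ell$. This forces $D=0$, so light frozen columns are zero. Such columns belong to $Z_n$, except possibly the last column of $\M_{n,n+u+1}$. Hence the irregular times almost surely have density zero.

\emph{The empirical law of $(a_n,b_n)$.} For $n\in B_N$, put $g=\lceil N/\sqrt{\log N}\rceil$. Let $(a_n^*,b_n^*)$ count only the rows and columns in $Z_n$ born after level $n-g$. The product in \eqref{eq:phi} bounds $p_{i,n}$, so $p_{i,n}\le N^{-1.4}$ for $i\le N/2$. The expected number of lines that are counted in $(a_n,b_n)$ but not in $(a^*_n,b^*_n)$, for some $n\in B_N$, is therefore at most
\[
O(N^{-0.4})+2\sum_{N/2<i\le2N}(1-\alpha_i)^i(1-\alpha_{2N})^g=O\big(e^{-0.4\sqrt{\log N}}\log N\big).
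\]
This is summable over powers of $2$. Almost surely, the two pairs agree for all large $n$.

The same estimate shows that $\EE a_n^*$ and $\EE b_n^*$ tend to $\lambda$. Each line is zero with probability $o(1)$, and parallel lines are independent. A row and a column counted here share one entry, which is zero with probability $1-o(1)$. The joint factorial moment of order $(s,t)$ of $(a_n^*,b_n^*)$ thus tends to $\lambda^{s+t}$. So this pair converges in law to two independent Poisson variables of mean $\lambda$.

The pair $(a_n^*,b_n^*)$ depends only on entries with level in $(n-g,n]$. Fix $(a,b)$, let $I_n$ be the indicator that $(a_n^*,b_n^*)=(a,b)$, and let $J\subset B_N$ be an interval. Within each residue class modulo $g$ there are at most $\lceil N/g\rceil$ of the $I_n$, and they are independent. H\"older's inequality across the classes and Hoeffding's lemma give
\[
\EE\exp\Big(\frac xg\sum_{n\in J}(I_n-\EE I_n)\Big)\le\exp\big(x^2\lceil N/g\rceil/8\big)\qquad(x\in\mathbb R).
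\]
The sum over $J$ therefore exceeds $\eps N$ in absolute value with probability at most $2\exp(-\eps^2\sqrt{\log N})$. This is summable over powers of $2$. Apply it to the initial segments of $B_N$ whose lengths are multiples of $\lceil\eps N\rceil$, and let $\eps\to0$. The empirical law of $(a_n,b_n)$ converges almost surely to the product of two Poisson laws. Proposition~\ref{prop:avg} now gives the first assertion.

Suppose next that $c_n\to-\infty$, and fix $c\in\mathbb R$. There is a non-increasing sequence $\alpha'\ge\alpha$ in $(0,1/2]$ with $n\alpha_n'=\log n-\log\log n+c$ for large $n$. Couple $\M$ with an $\alpha'$-diluted matrix so that every zero entry of the latter is zero in $\M$. By what we just proved, the times with $r_n\le K$ almost surely have upper density at most $\PP(\mathrm{Poisson}(e^{-c})\le K)$. Let $c\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
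(a) By Lemma~\ref{lem:rare}, almost surely all large $n$ are regular and have $Z_n=\emptyset$. L\'evy's conditional Borel--Cantelli lemma gives $\sum h_n<\infty$ almost surely. By \eqref{eq:epsn}, $\sum\eps_n<\infty$.

Fix a large $n_0$. Let $\Omega_n\in\F_n$ be the event that $Z_\ell=\emptyset$ and $2\eps_\ell+2h_\ell\le1/(8Q)$ for all $n_0\le\ell\le n$. On $\Omega_n$, inequality \eqref{eq:drift} gives
\begin{equation}\label{eq:lyap}
\EE(Q^{r_{n+1}}\mid\F_n)\le Q^{r_n}\Big(\frac1Q+\frac18+2Qq^{-r_n}\Big)\le\frac34Q^{r_n}+O(1).
\end{equation}
The events $\Omega_n$ decrease, so $\EE(Q^{r_n}\one_{\Omega_n})$ is bounded in $n$. Hence $\sum Q^{r_n}\eps_n<\infty$ almost surely on $\bigcap_n\Omega_n$. The probability of this intersection tends to $1$ as $n_0\to\infty$. By \eqref{eq:step}, we conclude that $\sum d_n<\infty$ almost surely.

Start a chain $W'$ with kernel $\Delta$ from $W'_{n_0}=W_{n_0}$. As long as the two processes agree, couple their next steps maximally. For $t>0$, the probability that they ever disagree is at most
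\[
\PP\Big(\sum_{n\ge n_0}d_n>t\Big)+\EE\sum_{n\ge n_0}d_n\one_{d_{n_0}+\dots+d_n\le t}
\le\PP\Big(\sum_{n\ge n_0}d_n>t\Big)+t.
\]
This can be made arbitrarily small by choosing first $t$ and then $n_0$. Also $\PP(Z_{n_0}\ne\emptyset)\to0$. On the event $Z_{n_0}=\emptyset$, the last coordinate of $W'$ is a chain with kernel $\Delta_u$, whose law converges to $\mu_u$. This proves the convergence in total variation.

The chain $\Delta_u$ satisfies \eqref{eq:lyap} as well, by the same calculation with no error terms. It has finitely many states with a bounded number of generators. So its return time $\mathcal T_A$ to $A$ has an exponential moment \cite[Chapter 15]{MT}. The chain is irreducible and aperiodic and has more than one state, so $\mathcal T_A$ is not constant. The visits to $A$ form a renewal process. They therefore obey the central limit theorem and the law of the iterated logarithm, with $\sigma_A^2=\mu_u(A)^3\,\mathrm{Var}(\mathcal T_A)>0$. Neither statement is affected by changing a fixed number of initial terms, so both pass to $(C_n)$.

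(b) Let $E_n$ be the event that all entries of row $n$ of level at most $n+\lfloor n/\log n\rfloor$ vanish. These events are independent. If $\alpha_n\le2\log n/n$, then
\[
\PP(E_n)\ge(1-\alpha_n)^{n+u+n/\log n}=\Omega\big((1-\alpha_n)^n\big).
\]
The other $n$ have $(1-\alpha_n)^n\le n^{-2}$. So $\sum\PP(E_n)=\infty$, and almost surely infinitely many $E_n$ occur.

On $E_n$, we have $C_\ell\ne0$ for $n\le\ell\le n+\lfloor n/\log n\rfloor$. Across this interval, $N(F_N(0)-\mu_u(0))$ drops by at least $\mu_u(0)\,n/\log n$. At one end of the interval its absolute value is at least half this amount. Since $\mu_u(0)=\prod_{i>u}(1-q^{-i})>0$, the stated bound follows. Convergence in total variation would imply the law of the iterated logarithm as in (a), so it fails.
\end{proof}

\begin{remark}
Theorem~\ref{thm:erg}(a) also applies over $\Z_p$, for finite abelian $p$-groups $A$, to independent entries satisfying only $\PP(\xi\equiv x\bmod p)\le1-\alpha_\ell$ for all $x$. Indeed, $\Z/p^s\Z$ has no proper subring. If $p^{s-1}A=0$, a finitely generated $\Z_p$-module is isomorphic to $A$ exactly when its reduction modulo $p^s$ is. For example, let the $(i,j)$ entry be $1$ with probability $\log n/n$, where $n=\max(i,j,3)$, and $0$ otherwise, independently. Then, for every prime $p$, the cokernels over $\Z_p$ of the square corners almost surely have the Cohen--Lenstra frequencies.
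\end{remark}

\end{document}
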